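# Finer time bins need not improve pairwise models: arbitrary misfit curves and a limit on their oscillation

Claude

*Autonomous unpublished manuscript*

A pairwise model of neural activity is fitted after the spike trains have been cut into time bins. Low-rate theory and simulated cortical networks suggest that the fit improves as the bins shrink. In this paper, we ask how much of this rule holds for general stationary spike trains over a fixed range of positive bin sizes. We construct large populations whose misfit follows any prescribed continuous curve with values in $[0,1]$, to any accuracy. Throughout the range, they emit far less than one spike per bin on average, and correlations remove almost all of the independent entropy. For large $N$, the fit to $N$ such neurons can change between nearly perfect and nearly useless $N^{N^2/100}$ times. We also show that, for large $N$, it cannot do so more than $N^{N^2/4}$ times, provided firing probabilities are at most one half and correlations remove a fixed fraction of the entropy. The examples rely on very rare spike patterns. As a result, deciding whether finer bins help can require a recording of length $N^{N^2/50}$.

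## 1. Introduction

Spike trains are recorded in continuous time, but the Ising models used to describe them are distributions over binary words. The two are connected by the time bin, which the analyst chooses. If the quality of a pairwise model is to say something about a network, we need to know how it depends on this choice.

Roudi, Aurell and Hertz [1] studied this dependence, building on the expansion of Roudi, Nirenberg and Latham [2]. When the population emits few spikes per bin, the expansion predicts a misfit proportional to the bin size. In the simulations of [1], the fit was indeed better at 2 ms than at 10 ms. One would like to turn this into a general law. Even if the misfit is not always monotone, it might be so at low rates when correlations are substantial, or it might at least vary slowly.

We show that neither is true. We also determine the largest possible number of changes between a good and a bad fit, up to a constant factor in the exponent. After fixing notation and reviewing earlier work, we state the results in sec. 3 and describe the main construction in sec. 4. The derivations are in the appendices.

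### 1.1 Binned spike trains and the misfit

Consider $N$ jointly stationary spike trains with finite rates $\nu_i$. For a bin size $t$, let $r_i=1$ if neuron $i$ fires in $[0,t)$, and $r_i=0$ otherwise. We denote the distribution of $\mathbf r$ by $p_t$. The mean number of spikes per bin is $N\delta=t\sum_i\nu_i$. We take the largest bin as the unit of time and study $a\le t\le1$, where $0<a<1$ is fixed.

A distribution is *compatible* with $p_t$ if it has the same moments $\langle r_i\rangle$ and $\langle r_ir_j\rangle$. Let $S_{\rm true}$ be the entropy of $p_t$, $S_{\rm pair}$ the largest entropy of a compatible distribution, and $S_{\rm ind}$ the entropy of the product $p_{\rm ind}$ of the marginals. Logarithms are natural. The *misfit* and the *redundancy* are

$$
\Delta(t)=\frac{S_{\rm pair}-S_{\rm true}}{S_{\rm ind}-S_{\rm true}},\qquad 
\mathcal R(t)=\frac{S_{\rm ind}-S_{\rm true}}{S_{\rm ind}}. \tag{1}
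$$

Both lie in $[0,1]$. The misfit is the measure used in [1], evaluated here on the whole population. We say that it makes $n$ *swings* if there are bin sizes $t_0<\dots<t_n$ in $[a,1]$ at which it is alternately at most $1/3$ and at least $2/3$.

## 2. Review of earlier results

Small values of $\Delta$ were found in retinal populations by Schneidman et al. [3] and Shlens et al. [4]. The explanation offered in [1, 2] is the expansion

$$
\Delta\approx\frac{g_{\rm pair}}{g_{\rm ind}}(N-2)\delta , \tag{2}
$$

whose coefficients depend on normalized correlations of second and third order. It concerns bins so small that these correlations no longer vary with $t$. As [2] points out, how small this is depends on the distribution. Our results do not contradict this limiting statement. They restrict its extension to a given range of bin sizes.

Departures from the pairwise model have been analyzed for common-input populations [5] and small circuits [6]. Albanna et al. [7] constructed distributions of very low entropy with given pairwise statistics. On the role of the time scale, Cessac, Le Ny and Löcherbach [8] studied how binning alters the memory of a spike train, and Dehghani [9] emphasized that apparent interaction order depends on resolution. We know of no earlier result on which curves $\Delta(t)$ are possible, or on how often they can oscillate.

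Our construction borrows from outside neuroscience. De Loera and Onn [10] encoded arbitrary linear systems in three-way tables with fixed two-way margins. Straszak and Vishnoi [11] related the stability of maximum entropy distributions to the facet coefficients of the moment polytope. We also use the following theorem of Alon and Vu [12], which builds on work of Håstad:

> The largest absolute value of an entry of $W^{-1}$, over all invertible $m\times m$ matrices $W$ with entries 0 and 1, is $m^{(1/2+o(1))m}$.

Our task is to chain order $N$ such matrices within $N$ neurons, make the result control almost all of the entropy, and drive it by the bin size.

## 3. Dependence of model quality on the time bin

### 3.1 Weak correlations

If the correlations may be arbitrarily weak, a simple perturbation gives any curve.

**Proposition 1.** *Let $\phi:[a,1]\to[0,1]$ be continuous, and let $\nu,\eta>0$. There are three jointly stationary spike trains, each a Poisson process of rate $\nu$, such that*

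$$
|\Delta(t)-\phi(t)|\le\eta,\qquad \left|\frac{p_t(\mathbf r)}{p_{\rm ind}(\mathbf r)}-1\right|\le\eta
$$

*for all $t\in[a,1]$ and all $\mathbf r$.*

The proof is in Appendix C. In this example $\Delta$ is a ratio of two tiny numbers, and the independent model is already adequate. The case that matters is the one in which there is much to explain.

### 3.2 Strong correlations

Given $\theta_1,\dots,\theta_K\in[0,1]$, define $\theta(t)$ for $0<t\le1$ by

$$
t\,\theta(t)=\sum_{j=1}^K \frac jK\,\theta_j\,\bigl(1-|Kt-j|\bigr)_+ , \tag{3}
$$

where $x_+=\max(x,0)$. Then $\theta(j/K)=\theta_j$, and between two grid points $\theta(t)$ is a weighted average of the neighbouring values.

**Theorem 1.** *Fix $a,\eta\in(0,1)$, and let $N$ be sufficiently large. For every positive integer $K\le N^{N^2/99}$ and every choice of $\theta_1,\dots,\theta_K\in[0,1]$, there are $N$ jointly stationary spike trains such that, for all $t\in[a,1]$,*

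$$
N\delta\le\eta,\qquad \mathcal R(t)\ge1-\eta,\qquad |\Delta(t)-\theta(t)|\le\eta . \tag{4}
$$

In particular, every continuous curve with values in $[0,1]$ can be approximated uniformly. For example, a population with $N\delta\le0.01$ and $\mathcal R\ge0.99$ can have $\Delta\le0.01$ at 10 ms and $\Delta\ge0.99$ at 2 ms. The construction is given in sec. 4 and analyzed in Appendix A.

### 3.3 The number of swings

The order of the exponent in Theorem 1 cannot be increased.

**Theorem 2.** *Fix $a,\eta\in(0,1)$, and let $N$ be sufficiently large. Consider any $N$ jointly stationary spike trains with $\langle r_i\rangle\le1/2$ for all $i$ at $t=1$, and with $\mathcal R(t)\ge\eta$ on $[a,1]$. Then the misfit makes at most $N^{N^2/4}$ swings.*

This is proved in Appendix B. Proposition 1 shows that without the redundancy assumption there is no bound even for three neurons.

Taking the $\theta_j$ alternately 0 and 1 in Theorem 1, with $\eta<1/3$, gives at least $(1-a)K-1$ swings. Thus, among populations with $N\delta\le1/2$ and $\mathcal R\ge1/2$ on $[a,1]$, the largest number of swings satisfies

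$$
N^{N^2/100}\le n_{\max}\le N^{N^2/4} \tag{5}
$$

for large $N$. This far exceeds the number $2^N$ of spike patterns.

### 3.4 The amount of data needed

**Corollary.** *Fix $a,\eta\in(0,1)$ and two continuous curves $\phi_1,\phi_2:[a,1]\to[0,1]$. For large $N$, there are two stationary populations of $N$ neurons with $N\delta\le\eta$ and $\mathcal R\ge1-\eta$ on $[a,1]$, whose misfits are within $\eta$ of $\phi_1$ and $\phi_2$ respectively. They can be chosen so that the total variation distance between their recordings of length $N^{N^2/50}$ tends to zero as $N\to\infty$.*

The proof ends Appendix A. If one curve increases and the other decreases, no analysis of such a recording can reliably tell whether finer bins help.

## 4. Construction of the spike trains

Almost all of the independent entropy will come from synchronous volleys. A volley can be generated by a *closed* law, which has low entropy, or by an *open* law, which has high entropy. The true spike trains contain only closed volleys. A compatible distribution may replace some of them by open volleys, but only by giving up probability of one rare pattern. That probability is tuned separately at each bin size.

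Fix a prime $k\ge11$, and put $X=\mathbb F_k^{\,k}$ and $\epsilon=k^{-2}$. We take $N$ large after fixing $k$.

### 4.1 Volleys and keys

A *volley* is a list $(x_g)_{g\in\mathbb F_k}$ of points of $X$. A *box* is a product $A=A^1\times\dots\times A^k$ of subsets of $\mathbb F_k$, each of size $(k+1)/2$. A *key* is a triple $\ell=(A,u,v)$, where $A$ is a box and $u,v\in X$. We write

$$
\ell[g]=A+u+gv .
$$

The set $\mathcal L$ of keys satisfies $\log|\mathcal L|\le3k^2$.

Draw $A,u,v$ independently and uniformly. Two keys and a volley are then generated in one of two ways.

* **Closed law.** Draw $x$ uniformly from $A$, and let $B$ be the box with factors $B^j=(\mathbb F_k\setminus A^j)\cup\{x^j\}$. Put $\ell=(A,u,v)$, $\ell'=(B,u,v)$ and $x_g=x+u+gv$.
* **Open law.** Put $\ell=\ell'=(A,u,v)$, and draw each $x_g$ independently and uniformly from $\ell[g]$.

The shifts $u+gv$ are the standard construction of pairwise independent variables [13]. Large sets meeting in one point are familiar from the set disjointness problem [14].

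**Lemma 1.** *Under both laws, each of $(\ell,x_g)$ and $(\ell',x_g)$ consists of a uniform key and a uniform point of that key's set for $g$. Under both laws, $(x_g,x_{g'})$ is uniform on $X^2$ for $g\ne g'$. Under the closed law, $\ell[g]\cap\ell'[g]=\{x_g\}$. Under the open law, the volley has entropy $k^2\log\frac{k+1}2$ given the keys.*

*Proof.* The map $(A,x)\mapsto(B,x)$ is an involution on boxes with a marked point, so it preserves the uniform law. The pair $(u+gv,u+g'v)$ is uniform on $X^2$ and independent of the points drawn from $A$. Finally, $A\cap B=\{x\}$ and $|A|=((k+1)/2)^k$. ∎

### 4.2 A chain of linear constraints

Let $m=\lfloor N/6\rfloor$. A *circuit* is a list of words $w\in\{0,1\}^m$ that satisfies, up to scale, exactly one nontrivial relation $\sum\kappa_w(1,w)=0$, with every $\kappa_w\ne0$. We mark a word with the largest $|\kappa_w|$ as the *entry*, and another word as the *exit*. The ratio of their absolute coefficients is the *gain*. Flipping a fixed set of bits in all words is an invertible affine map, so it preserves the relation.

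We use two circuits, both with entry $0$.

* The *small circuit* has words $000,100,010,001,111$, padded with zeros, and coefficients $2,-1,-1,-1,1$. Its exit is $111$ and its gain is 2.
* For the *large circuit*, take an Alon–Vu matrix $W$ whose inverse has its largest entry in column $j$. The columns of $W$, together with $0$ and the unit vector $e_j$, have a unique affine relation. Discard words with coefficient zero, take $e_j$ as the exit, and flip bits to move the entry to $0$. There are at most $m+2$ words, and the gain is $G\ge m^{(1/2-o(1))m}$.

The *mirror* of a circuit is obtained by flipping the bits that equal 1 in its exit. It has the same gain, and its entry and exit words are interchanged.

We now form a table with rows $0,\dots,D$, where $D$ is even. Every column $\alpha$ carries a word $w_\alpha$. Row $i$ uses a set $C_i$ of columns, and we call $(i,\alpha)$ a *cell* if $\alpha\in C_i$.

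Row 0 uses two columns $\lambda_0,\lambda_1$, both with word $0$. The other rows come in consecutive pairs, the first using a circuit and the second its mirror. Rows $1,\dots,D_0$ use the small circuit, where $D_0$ is the least even integer with $2^{D_0}\ge N^4$. The remaining rows use the large circuit.

The entry and exit of row $i\ge1$ are columns $\lambda_i$ and $\lambda_{i+1}$. The mirroring makes their words consistent from one row to the next. The other words of each of the four circuits (two circuits and two mirrors) get their own columns, shared by all rows using that circuit. There are at most $D+2m+8$ columns in all. We call $\lambda_1,\dots,\lambda_D$ the *links*. Each link belongs to exactly two rows.

Scale the relations $\kappa_{i\alpha}$ of the rows so that

$$
\kappa_{0\lambda_1}=-\kappa_{0\lambda_0}=1,\qquad 
\kappa_{i-1,\lambda_i}+\kappa_{i\lambda_i}=0\quad(1\le i\le D). \tag{6}
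$$

Then $|\kappa_{i\alpha}|\le2^{1-i}$ for $i\le D_0$, and $|\kappa_{i\alpha}|\le N^{-4}$ for $i>D_0$. The last coefficient is

$$
|\kappa_{D\lambda_{D+1}}|=1/\Lambda,\qquad \Lambda=2^{D_0}G^{D-D_0}.
$$

The population consists of:

* one neuron for each row, each column and each of the $m$ bits;
* key neurons $L_{s,\ell}$ and $L'_{z,\ell}$, for $s,z\in\{0,1\}$ and $\ell\in\mathcal L$;
* volley neurons $V_{g,x}$, for $g\in\mathbb F_k$ and $x\in X$;
* one *mask* neuron.

Their number is at most $2D+3m+10+4|\mathcal L|+k|X|$. Take the largest even $D$ for which this is at most $N$, and leave any unused neurons silent. Then $D=(1/4-o(1))N$, so

$$
\log\Lambda\ge\left(\tfrac1{48}-o(1)\right)N^2\log N,\qquad \Lambda\ge N^{N^2/49}\ge K^2 \tag{7}
$$

for large $N$.

### 4.3 Events and their timing

An *event* is a triple $(i,\alpha,z)$. Here $i$ is a row or the symbol $*$ for no row, $\alpha$ is a column, and $z\in\{0,1\}$ is the *mode*. Put $s(\alpha)=1$ if $\alpha=\lambda_0$, and $s(\alpha)=0$ otherwise.

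To generate the spike pattern of an event, draw keys and a volley from the closed law if $z=s(\alpha)$, and from the open law otherwise. The following neurons fire:

* row neuron $i$, unless $i=*$;
* column neuron $\alpha$, and the bit neurons at which $zw_\alpha$ equals 1;
* the key neurons $L_{s(\alpha),\ell}$ and $L'_{z,\ell'}$;
* if $i=0$, the volley neurons $V_{g,x_g}$.

Let $\pi_{i\alpha z}$ be the law of this pattern. We call the row and volley neurons the *row side*, and the column, bit and key neurons the *column side*.

Make a weighted list $\mathcal E$ of events as follows. For each cell, include $(i,\alpha,z)$ with weight $|\kappa_{i\alpha}|$, where $z=0$ if $\kappa_{i\alpha}>0$ and $z=1$ otherwise. If $\alpha$ is not a link, also include $(*,\alpha,1-z)$ with the same weight. Denote the weights by $\omega_e$. Their sum is at most 16: row 0 contributes 3, the small circuits at most 12, and the large circuits at most $2N^2N^{-4}$.

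Both events in row 0 are closed. The event of the last cell, $e^\circ=(D,\lambda_{D+1},z^\circ)$, has weight $1/\Lambda$. It is the rare pattern.

Divide time into slots of length 4, with a uniformly random offset. Independently, each slot begins with at most one *episode*. An episode of rate $\gamma$ is chosen with probability $4\gamma$. There are two kinds.

* For each $e\in\mathcal E$ other than $e^\circ$, an episode of rate $\epsilon\omega_e$ fires a pattern drawn from $\pi_e$ at one instant.
* For each $j=1,\dots,K$, a *timed* episode of rate $\epsilon j\theta_j/\Lambda$ draws one pattern from $\pi_{e^\circ}$. The whole pattern fires together with the mask at times $0$ and $(j+1)/K$. Its row neuron also fires at time $1/K$, and its column side at time $j/K$.

By Eq. (7), the timed episodes have total rate at most $\epsilon K^2/\Lambda\le\epsilon$. The probabilities in a slot therefore sum to at most $68\epsilon<1$. The process is stationary, and a bin of size $t\le1$ meets at most one episode.

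Consider a bin $[b,b+t)$, with time measured from the start of timed episode $j$. It shows the complete pattern without the mask exactly when

$$
0<b\le 1/K,\qquad j/K<b+t\le(j+1)/K .
$$

These $b$ form an interval of length $(1-|Kt-j|)_+/K$. Using Eq. (3), we obtain

$$
p_t=\epsilon t\sum_{e\ne e^\circ}\omega_e\pi_e+\frac{\epsilon t\,\theta(t)}{\Lambda}\,\pi_{e^\circ}+p_t^{\rm rest}. \tag{8}
$$

The nonnegative measure $p_t^{\rm rest}$ is carried by four kinds of pattern: silence, row neuron $D$ alone, the column side of $e^\circ$ alone, and $e^\circ$ with the mask.

In Appendix A we show that

$$
S_{\rm ind}=2t\log k+O(1),\qquad S_{\rm pair}=2t\,\theta(t)\log k+O(1),\qquad S_{\rm true}=O(1), \tag{9}
$$

with absolute constants, for all $0<t\le1$.

## 5. Discussion

Stationarity, a small value of $N\delta$ and high redundancy do not restrict the shape of the misfit curve of a large population. They limit only its number of swings, whose maximum is $\exp(\Theta(N^2\log N))$. A theorem that finer bins improve the fit over a specified range therefore needs further assumptions.

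The zero probabilities and exact synchrony in our example are not essential. For fixed $N$, the three entropies are uniformly continuous functions of $p_t$; for $S_{\rm pair}$ this follows from Lemma 4 below. Theorem 1 therefore survives a sufficiently small jitter and a sufficiently weak independent Poisson background. The fitted Ising parameters are then finite.

The examples are worst cases, and we do not suggest that cortical data resemble them. Theorem 1 uses very large populations, the firing rates span many orders of magnitude, and the tolerated noise shrinks rapidly with $N$. We have not determined the number of swings possible at a fixed noise level, or the correct constant between $1/100$ and $1/4$ in Eq. (5).

# Appendices

## A. The entropies of the construction

Throughout this appendix, $O(\cdot)$ hides absolute constants.

### A.1 The true and independent entropies

Call all neurons other than the volley neurons *auxiliary*, and let $S_{\rm aux}$ be the sum of their individual entropies. The binary entropy satisfies

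$$
x\log(1/x)\le H(x)\le x\log(e/x),
$$

and the upper bound is increasing and subadditive on $[0,1]$. We can therefore bound $S_{\rm aux}$ one class of episodes at a time.

Suppose a class meets the bin with probability at most $x$, and involves $n$ fixed auxiliary neurons and two uniformly distributed key neurons. Its contribution is at most

$$
(n+2)\,x\log(e/x)+2x\log|\mathcal L| . \tag{A-1}
$$

The classes are as follows.

* Each row $i\le D_0$ gives at most ten classes, with $n\le5$ and $x=\epsilon2^{1-i}$.
* The other rows give at most $2N^2$ classes, with $n\le N$ and $x=\epsilon N^{-4}$.
* The timed episodes form one class, with $n=3$ and $x=3\epsilon$, since $w_{\lambda_{D+1}}=0$.

The first terms of Eq. (A-1) sum to $O(1)$. The second terms sum to $O(\epsilon k^2)=O(1)$. Hence $S_{\rm aux}=O(1)$.

All true volleys are closed, so by Lemma 1 they are determined by the auxiliary neurons. Thus $S_{\rm true}\le S_{\rm aux}$. Each volley neuron fires with probability $2\epsilon t/|X|$, which gives

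$$
S_{\rm ind}=S_{\rm aux}+k|X|\,H\!\left(\frac{2\epsilon t}{|X|}\right)=2t\log k+O(1). \tag{A-2}
$$

The same list of classes shows that the auxiliary neurons have total rate $O(\epsilon)$. The volley neurons have total rate $2k\epsilon$. Hence $N\delta=O(1/k)$.

### A.2 A lower bound on the pairwise entropy

Let $\bar e$ denote the event $e$ with its mode reversed, and define the signed measure

$$
\begin{aligned}
\Phi&=\sum_{e\in\mathcal E}\omega_e(\pi_{\bar e}-\pi_e)\\
&=\sum_{\text{cells}}\kappa_{i\alpha}(\pi_{i\alpha1}-\pi_{i\alpha0})
-\sum_{\substack{\text{cells}\\ \alpha\text{ not a link}}}\kappa_{i\alpha}(\pi_{*\alpha1}-\pi_{*\alpha0}).
\end{aligned} \tag{A-3}
$$

**Lemma 2.** *The total mass and all first and second moments of $\Phi$ vanish.*

*Proof.* The total mass is zero, and the mask is silent in every term. Consider a product of one or two other neurons.

If all factors are on the column side, the expectation under $\pi_{i\alpha z}$ does not depend on $i$. The terms of each column then cancel, by Eq. (6) for a link and by the second sum otherwise.

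If all factors are on the row side, the expectation depends only on $i$, by Lemma 1. Every difference in Eq. (A-3) then vanishes.

Suppose there is one factor on each side. Only one row $i$ contributes; it is row 0 if the row-side factor is a volley neuron. By Lemma 1, the difference between the expectations in modes 1 and 0 is:

* zero, if the other factor is a column neuron or an $L$ neuron;
* a constant independent of $\alpha$, if it is an $L'$ neuron;
* a constant times the $j$th bit of $w_\alpha$, if it is bit neuron $j$.

In each case the sum over the row vanishes, because $\sum_\alpha\kappa_{i\alpha}(1,w_\alpha)=0$. ∎

By Eq. (8) and $\theta(t)\le1$, the measure $p_t+\epsilon t\theta(t)\Phi$ is nonnegative. By Lemma 2 it is a compatible distribution. It is a mixture that gives total weight $2\epsilon t\theta(t)$ to the two open events of row 0. Concavity of entropy and Lemma 1 yield

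$$
S_{\rm pair}\ge2\epsilon t\theta(t)\,k^2\log\frac{k+1}2\ge2t\theta(t)\log k-2\log2 . \tag{A-4}
$$

### A.3 An upper bound on the pairwise entropy

Let $p'$ be any compatible distribution. A polynomial of degree at most two that vanishes almost surely under $p_t$ has mean zero under $p'$. If it is nonnegative on the support of $p'$, it must vanish there. We apply this observation four times.

1. Using products $r_ir_j$, neurons that never fire together under $p_t$ never do so under $p'$. So there is at most one active row neuron, column neuron, $L$ neuron and $L'$ neuron, and at most one active $V_{g,x}$ for each $g$. Row $i$ occurs with no column outside $C_i$.

2. Using squares, linear identities valid under $p_t$ hold under $p'$. So $L$ and $L'$ neurons fire exactly when a column $\alpha$ does, and the first index of the $L$ neuron is $s(\alpha)$. For each $g$, some $V_{g,x}$ fires exactly when row 0 does.

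3. Let $z=\sum_\ell r_{L'_{1,\ell}}$. Let $c$ be the activity of bit neuron $j$, and $b$ the total activity of the columns whose $j$th bit is 1. These variables are binary. The polynomial $zb-2zc-2bc+3c$ is nonnegative and vanishes exactly when $c=zb$ [15]. So the bit neurons display $zw_\alpha$, and are silent if no column fires.

4. Use $r_{\rm mask}(1-y)$, where $y$ is in turn the activity of row $D$, of column $\lambda_{D+1}$, and of the group $L'_{z^\circ,\cdot}$. It follows that the mask fires only together with all three.

Thus every pattern with an active column has a well-defined triple $(i,\alpha,z)$. We write $p'(i,\alpha,z)$ for its probability, with or without the mask, and similarly for $p_t$.

**Lemma 3.** *Under $p'$, the probability that row 0 fires with $z\ne s(\alpha)$ is at most $2\epsilon t\theta(t)$.*

*Proof.* The probability of each pair $(i,\alpha)$ is fixed by the moments. For $i=*$, it is the mean of the column minus its joint moments with the rows. In particular, a link never occurs without a row.

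Put $y_{i\alpha}=p'(i,\alpha,1)-p_t(i,\alpha,1)$. The joint moments of row $i$ with the group $L'_{1,\cdot}$ and with the bit neurons give

$$
\sum_{\alpha\in C_i}y_{i\alpha}(1,w_\alpha)=0 .
$$

Each row has only one relation up to scale, so $y_{i\alpha}=c_i\kappa_{i\alpha}$ for some number $c_i$. The joint moments of link $\lambda_i$ with $L'_{1,\cdot}$ give $y_{i-1,\lambda_i}+y_{i\lambda_i}=0$. By Eq. (6), all the $c_i$ have a common value $c$.

In the last cell, the choice of $z^\circ$ gives $p'(e^\circ)=p_t(e^\circ)-c/\Lambda$. On the other hand, item 4 and Eq. (8) give

$$
p'(e^\circ)\ge\langle r_{\rm mask}\rangle=p_t(e^\circ)-\epsilon t\theta(t)/\Lambda .
$$

Hence $c\le\epsilon t\theta(t)$. In row 0, the triples with $z\ne s(\alpha)$ are $(0,\lambda_1,1)$ and $(0,\lambda_0,0)$. Each has probability zero under $p_t$, and therefore probability $c$ under $p'$. ∎

Suppose now that row 0 fires with $z=s(\alpha)$. By item 1, the two active keys must be a possible outcome of the closed law. By item 1 again, every active $V_{g,x}$ has $x\in\ell[g]\cap\ell'[g]$. The keys therefore determine the volley.

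If row 0 is silent, so are the volley neurons. In the remaining case there are at most $|X|^k=k^{k^2}$ possible volleys. Conditioning on the auxiliary neurons and using Lemma 3, we find

$$
S_{\rm pair}\le S_{\rm aux}+2\epsilon t\theta(t)\,k^2\log k=2t\theta(t)\log k+O(1). \tag{A-5}
$$

This completes the proof of Eq. (9).

### A.4 Proofs of Theorem 1 and the Corollary

On $[a,1]$, Eq. (9) shows that $|\Delta-\theta|$ and $1-\mathcal R$ are $O(1/(a\log k))$. We also have $N\delta=O(1/k)$. Choosing $k$ large in terms of $a$ and $\eta$, and then $N$ large, proves Theorem 1. ∎

For the Corollary, fix $K$ so large that Eq. (3) approximates each of $\phi_1,\phi_2$ within $\eta/2$. Apply the construction to both, with the same $k$ and accuracy $\eta/2$. The two processes differ only in their timed episodes. They can be coupled so that any given slot differs with probability at most $8\epsilon K^2/\Lambda$. A recording of length $T$ meets at most $T/4+2$ slots. For $T=N^{N^2/50}$, Eq. (7) shows that the probability of any difference tends to zero. ∎

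## B. The upper bound on the number of swings

Put $d=N(N+1)/2$ and $\Gamma=(d+1)^2d^{d/2}$. We first need an explicit form of Hoffman's bound for linear systems [16], and include the standard argument.

**Lemma 4.** *Let $p,p'$ be distributions on $\{0,1\}^N$, and let $\tilde p$ be compatible with $p$. There is a distribution $\tilde p'$ compatible with $p'$ such that $\|\tilde p'-\tilde p\|_1\le\Gamma\|p'-p\|_1$.*

*Proof.* Let $\mathsf A$ be the $(d+1)\times2^N$ zero-one matrix that computes the total mass and the moments. Consider the polyhedron of vectors $y$ with $\mathsf Ay=\mathsf A(p'-p)$, each of whose coordinates is zero or has the sign of the corresponding coordinate of $p'-\tilde p$.

This polyhedron contains $p'-\tilde p$ and contains no line. Hence $p'-\tilde p=y+y_0$, where $y$ is a convex combination of vertices and $y_0$ obeys the same sign constraints. The vector $\tilde p'=\tilde p+y$ lies coordinatewise between $\tilde p$ and $p'$. It is therefore a distribution compatible with $p'$.

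A vertex is supported on at most $d+1$ linearly independent columns of $\mathsf A$. By Cramer's rule and Hadamard's inequality, each of its coordinates is at most $(d+1)d^{d/2}\|\mathsf A(p'-p)\|_\infty$ in absolute value. Since $\|\mathsf A(p'-p)\|_\infty\le\|p'-p\|_1$, the bound follows. ∎

**Proof of Theorem 2.** We cut $[a,1]$ into intervals on which $\Delta$ is nearly concave.

*Concavity in the bin size.* For a set $U$ of neurons, let $F_U(t)$ be the probability that at least one of them fires in $[0,t)$. By stationarity, $F_U(t+h)-F_U(t)$ is the probability that $U$ is silent in $[-t,0)$ and fires in $[0,h)$. This is nonnegative and nonincreasing in $t$. So $F_U$ is nondecreasing and concave, with $F_U(0)=0$.

Let $\mu>0$ be the probability that a bin of size 1 contains a spike. On $[a,1]$, the slopes of every $F_U$ lie in $[0,\mu/a]$. Some neuron has firing probability between $a\mu/N$ and $1/2$ throughout this range. Hence

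$$
S_{\rm ind}-S_{\rm true}\ge\eta a\sigma,\qquad \sigma=\frac\mu N\log\frac N\mu . \tag{B-1}
$$

*Continuity of entropy.* Put $\tau=\mu/N^3$. By the $L^1$ bound on entropy [17, Theorem 17.3.3], two distributions on $\{0,1\}^N$ at $L^1$ distance at most $\tau$ have entropies that differ by at most

$$
\tau\log(2^N/\tau)\le2\sigma/N\qquad(N\ge3). \tag{B-2}
$$

If their distance is at most $\tau/\Gamma$, Lemma 4 gives the same bound for their pairwise entropies.

*The partition.* Let $M=\lceil4^NN^3\sqrt\Gamma/a\rceil$. The function $F=\sum_UF_U$ is concave, with slopes in $[0,2^N\mu/a]$ on $[a,1]$. Cut $[a,1]$ at the multiples of $1/M$, and wherever the slope of $F$ crosses a multiple of $2^N\mu/(aM)$. This gives at most $3M$ intervals.

On each interval, $F$ varies by at most $2^N\mu/(aM)$ and exceeds its chord by at most $2^N\mu/(aM^2)$. Each $F_U$ is nondecreasing and lies above its own chord. So the same bounds hold for the sums over $U$ of the absolute variations and of the absolute deviations from the chords.

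By inclusion–exclusion, each $p_t(\mathbf r)$ is a constant plus a combination of the $F_U(t)$ with coefficients $0,\pm1$. Let $\bar p_t$ be the linear interpolation of $p_t$ between the ends of the interval. For $t,t'$ in the interval,

$$
\|p_t-p_{t'}\|_1\le\frac{4^N\mu}{aM}\le\tau,\qquad 
\|p_t-\bar p_t\|_1\le\frac{4^N\mu}{aM^2}\le\frac\tau\Gamma . \tag{B-3}
$$

*Counting swings.* On one interval, $S_{\rm ind}$ and $S_{\rm true}$ are within $2\sigma/N$ of constants. Also, $S_{\rm pair}$ is within $2\sigma/N$ of the pairwise entropy of $\bar p_t$. The latter is concave in $t$, since moments are linear under mixing and entropy is concave.

By Eq. (B-1), $\Delta$ is therefore within $O(1/(\eta aN))$ of a concave function on the interval. For large $N$ this error is less than $1/6$. The interval then cannot contain three successive points at which $\Delta$ is at least $2/3$, at most $1/3$, and at least $2/3$. So it contains at most three points of an alternating sequence, and the total number of swings is less than $9M$. Finally,

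$$
\log(9M)=\frac d4\log d+O(N)=\frac{N^2}4\log N-\frac{\log2}8N^2+O(N\log N),
$$

which is less than $(N^2/4)\log N$ for large $N$. ∎

## C. Three Poisson neurons

Here we prove Proposition 1. Start from three independent Poisson processes of rate $\nu$. For an interval $I$, put

$$
\xi_i(I)=e^{\nu|I|}\,\mathbf 1[\text{neuron }i\text{ is silent in }I]-1 .
$$

These variables are bounded and have mean zero, and $\langle\xi_i(I)\xi_i(I')\rangle=e^{\nu|I\cap I'|}-1$.

Divide time into slots of length 4 with a uniform offset. Within a slot, let $I_0=[0,h]$ and $I_j=[s_j,s_j+h]$, for finitely many $s_j\in[0,1]$ and some $0<h\le1$. Independently in each slot, reweight the Poisson law by the density

$$
1+\zeta\sum_j\xi_1(I_0)\,\xi_2(I_j)\,\bigl[b_j+c_j\,\xi_3(I_j)\bigr], \tag{C-1}
$$

which is positive for small $\zeta$. Integrating out neuron 1 or neuron 2 removes the perturbation. So each neuron remains Poisson, and the pairs $(1,3)$ and $(2,3)$ remain independent.

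Let $\chi_i=\xi_i([0,t))/\sqrt{e^{\nu t}-1}$. The products of the $\chi_i$ form an orthonormal basis under $p_{\rm ind}$. A bin meets the marked intervals of at most one slot, so

$$
p_t=p_{\rm ind}\,\bigl[1+\zeta B(t)\chi_1\chi_2+\zeta C(t)\chi_1\chi_2\chi_3\bigr], \tag{C-2}
$$

where $B$ and $C$ do not depend on $\zeta$.

The positions of a bin that contain both $I_0$ and $I_j$ have total length $(t-s_j-h)_+$. Those that meet both have total length at most $(t-s_j+h)_+$. Take $b_j=4\beta_j/(e^{\nu h}-1)^2$ and $c_j=4\gamma_j/(e^{\nu h}-1)^3$. As $h\to0$, uniformly on $[a,1]$,

$$
B(t)\to\frac{\sum_j\beta_j(t-s_j)_+}{e^{\nu t}-1},\qquad 
C(t)\to\frac{\sum_j\gamma_j(t-s_j)_+}{(e^{\nu t}-1)^{3/2}} . \tag{C-3}
$$

Combinations of these ramps are dense in the continuous functions on $[a,1]$. We can therefore make $B$ and $C$ as close as we like to $\sqrt{1-\phi}$ and $\sqrt\phi$.

Now let $\zeta\to0$. Expanding the divergence of $p_t$ from $p_{\rm ind}$ gives

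$$
S_{\rm ind}-S_{\rm true}=\tfrac12\zeta^2(B^2+C^2)+O(\zeta^3).
$$

A compatible distribution differs from Eq. (C-2) only in the coefficient of $\chi_1\chi_2\chi_3$. For the distribution of maximum entropy, the divergence from $p_{\rm ind}$ is $O(\zeta^2)$, so this coefficient is $O(\zeta)$ by Pinsker's inequality. The same expansion then applies, and minimizing over the coefficient gives

$$
S_{\rm ind}-S_{\rm pair}=\tfrac12\zeta^2B^2+O(\zeta^3).
$$

All estimates are uniform on $[a,1]$. Hence $\Delta\to C^2/(B^2+C^2)$ and $p_t/p_{\rm ind}\to1$ uniformly, which proves the proposition. ∎
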